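# The Price of Sparsity for Restricted Isometry of Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few non-zero entries an $m\times n$ Compressed Sensing (CS) matrix can have if its Restricted Isometry (RIP) ratio of order $k$ is at most $R$. Our main converse (locality bound) holds for every real matrix with $m<n$. If $m/n$ is bounded away from $1$ and $R$ is fixed, it forces $k^{\Omega(1/\sqrt R)}$ non-zero entries per column on average. For $k$ and $m$ proportional to $n$ and $R$ a large constant, the previous lower bound was logarithmic in $n$. An expander construction attains $n^{O(1/\log R)}$ when $k/n$ is a small constant, so polynomial sparsity is both necessary and sufficient there. In an oversampled regime, where $k\log(n/k)\ll m\ll n$ and $k\gg\log^2 m$, we find the exact limit of the optimal RIP ratio of sparse matrices, away from the jumps of an explicit staircase. Finally, we show that no integer matrix with $m/n$ bounded away from $1$ and total absolute weight $O(n)$ has a null space of bounded distortion. Thus no low-density parity-check matrix of this kind permits uniform $\ell_2/\ell_1$ recovery at linear sparsity, whatever its graph and whatever the decoder.

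## I. Introduction

### A. Compressed Sensing with Sparse Matrices

In CS we recover a signal $x\in\mathbb R^n$ with few significant coefficients from measurements $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. Recovery is stable when $\Phi$ is well conditioned on sparse vectors [1], and dense random matrices have this property [2].

The cost of storing and applying $\Phi$ grows with its number of non-zero entries. Over a finite field, a bounded number per column already gives excellent codes, the low-density parity-check (LDPC) codes. It is natural to ask for their real analogue.

### B. How Sparse Can a Good Matrix Be?

Sarvotham and Baraniuk [3] asked for the best RIP ratio of a matrix of a given size. Their structural bound compares the singular values of $\Phi$ with those of its submatrices. They left open the same question for special classes, sparse matrices among them, and asked what penalty such a class incurs. We study this question for sparse matrices.

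### C. Notations and Definitions

A vector is *$k$-sparse* if $\|x\|_0\le k$. Unmarked norms are Euclidean or spectral, and logarithms are natural. Let $\rho_{\min}(\Phi,k)$ and $\rho_{\max}(\Phi,k)$ be the extremes of $\|\Phi x\|^2$ over $k$-sparse unit vectors. The *RIP ratio* is
$$R(\Phi,k)=\rho_{\max}(\Phi,k)/\rho_{\min}(\Phi,k),$$
taken to be infinite if $\rho_{\min}=0$. After optimal scaling, the Restricted Isometry constant is $(R-1)/(R+1)$ [3].

Let $R^*(n,m,k,s)$ be the infimum of $R(\Phi,k)$ over real $m\times n$ matrices with at most $s$ non-zero entries in each column. Throughout, $m<n$ and
$$\gamma=1-m/n .$$
The *distortion* of a subspace of $\mathbb R^n$ is the maximum of $\sqrt n\,\|x\|/\|x\|_1$ over its non-zero vectors. Constants $c,C$ may change from line to line.

### D. Contributions

Chandar [4] proved that RIP matrices need $\Omega(\min\{k,n/m\})$ entries per column. Nelson and Nguyen [5] obtained the order $k\log(n/k)$ when $m$ has optimal order, with a logarithmic loss for larger $m$, provided $m\le n/\operatorname{polylog}n$. Sparse Johnson–Lindenstrauss transforms give corresponding upper bounds [6], [7].

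These converses need $n/m$ to be large compared with $R$. They therefore leave open the regime of LDPC codes, where $m/n$ and $k/n$ are constants and any constant $R$ is acceptable. There Guruswami, Manohar and Mosheiff showed that random sparse biregular sign matrices fail, using the local tree structure of their graphs [8]. For arbitrary RIP matrices they showed that some rows are far from every $c\log n$-sparse vector [9]. This gives a logarithmic lower bound on the number of entries in a row.

Our results are as follows.

1. We raise the lower bound on the number of entries from logarithmic to polynomial, for every real matrix (Theorem 1). A polynomial bound is achievable (Theorem 2), although our two exponents depend differently on $R$.
2. In an oversampled regime we determine the penalty exactly (Theorem 3). Earlier results determine it only up to constant factors.
3. We show that sparse integer matrices fail for every decoder in the $\ell_2/\ell_1$ sense, with no assumption on the graph (Theorem 4).

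Several of our tools come from elsewhere. Polynomial approximation is the classical route to decay estimates for functions of sparse matrices [10]. Theorem 2 uses the expander code and the peeling idea of Guruswami, Lee and Wigderson [11], and we claim no novelty for that construction. The converse in Theorem 3 refines the counting of columns with common rows in [5]. Theorem 4 uses the determinant argument behind Lück's approximation theorem [12].

### E. Organization of the Paper

Section II states the main Theorems. Sections III and IV prove the locality bound and the achievable bound. Section V derives the exact penalty, Section VI treats null spaces, and Section VII concludes.

## II. Main Results

### A. Locality Bound: Converse Bound for the RIP Ratio

**Theorem 1** *(Locality Bound).* Let $\Phi\in\mathbb R^{m\times n}$ have at most $sn$ non-zero entries, and suppose $R(\Phi,k)\le R<\infty$. Then
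$$k<\left(\frac{24Rs}{\gamma}\right)^{3+\sqrt{2R}\,\log(25/\gamma)} .$$

The positions and values of the entries are arbitrary, and some rows or columns may be dense. For fixed $\gamma$ and $R$, the Theorem forces $s$ to grow as a power of $k$.

### B. Expander Bound: Achievable Bound for the RIP Ratio

**Theorem 2** *(Expander Bound).* For each $\beta\in(0,1)$ there are $c,C>0$ such that, for integers $m\ge\beta n$, $1\le k\le cn$ and $C\le s\le n$,
$$R^*(n,m,k,s)\le \exp\left(C\,\frac{\log n}{\log s}\right).$$

The two Theorems immediately give the following.

**Corollary 1.** For each $\beta\in(0,1)$ there are $c,C>0$ with this property. Fix $R\ge C$, and let $m=\lceil\beta n\rceil$ and $k=\lfloor cn\rfloor$. For all large $n$, the least $s$ with $R^*(n,m,k,s)\le R$ satisfies
$$n^{c/\sqrt R}\le s\le n^{C/\log R}.$$

### C. Exact Penalty in the Oversampled Regime

**Theorem 3** *(Exact Penalty).* Consider a sequence of sizes $(n,m,k,s)$ with $k<m<n$, $k/\log^2m\to\infty$ and $p=s/m\to0$. Put
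$$r=\left\lfloor\frac{\log(n/k)}{\log(m/s)}\right\rfloor ,$$
and suppose $rk/s\to\tau\in(0,\infty)$. Assume one of the following:

1. $r\to\infty$;
2. $r$ is constant, $np^r/k\to\infty$, and $np^{r+1}/k\to0$.

Then
$$R^*(n,m,k,s)\longrightarrow 1+\tau .$$

The hypotheses imply $k\log(n/k)=o(m)$, so dense Gaussian matrices of the same size have ratio tending to $1$. The whole of $\tau$ is therefore a penalty for sparsity. The limits in the second case keep the parameters away from the jumps of the floor function.

### D. Null Space Bound: Converse Bound for Every Decoder

**Theorem 4** *(Null Space Bound).* Let $\Phi\in\mathbb Z^{m\times n}$ satisfy $\sum_{i,j}|\Phi_{ij}|\le sn$, where $s\ge1$. If $n$ exceeds an absolute constant, then the distortion of $\ker\Phi$ is at least
$$\frac19\sqrt{\frac{\gamma\log\log n}{\log(s\log\log n)}} .$$

Suppose that a decoder returns $\hat x$ with $\|\hat x-x\|\le C_0k^{-1/2}\|x-x_k\|_1$ for every $x$, where $x_k$ is the best $k$-term approximation. It must return $0$ on $\ker\Phi$, so that space has distortion at most $C_0\sqrt{n/k}$. If $\gamma$ and $k/n$ are bounded below and $s=(\log n)^{o(1)}$, Theorem 4 forces $C_0\to\infty$. This covers the adjacency matrices of all bounded-degree bipartite expanders, with arbitrary signs.

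### E. Illustration of the Bounds

The table lists the least column sparsity needed for a fixed ratio $R>1$.

| Problem size | Least $s$ | Source |
|---|---|---|
| $m\sim k^\mu$, $n\sim k^\nu$, $1<\mu<\nu$, $\frac{\nu-1}{\mu-1}\notin\mathbb Z$ | $(1+o(1))\left\lfloor\frac{\nu-1}{\mu-1}\right\rfloor\frac{k}{R-1}$ | Theorem 3 |
| $R<n/m$ | at least $(1-Rm/n)\frac{k-1}{R-1}$ | Proposition 2 |
| $m\sim\beta n$, $k\sim cn$, $c$ small, $R$ large | $n^{\Theta(1)}$ | Corollary 1 |

While $R$ stays below the compression factor $n/m$ by a fixed proportion, at least order $k$ entries per column are needed. For large $R$ the requirement drops to a small power of $n$, but for fixed $R$ it never becomes subpolynomial.

## III. Locality Bound for the RIP Ratio

A low-degree polynomial in a sparse Gram matrix has sparse columns. We choose the polynomial to preserve the null space and suppress the large eigenvalues, and use its columns as test vectors.

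### A. Polynomials in a Sparse Gram Matrix

The RIP does not bound the norm of the whole matrix. The next Lemma shows that the restricted norm suffices.

**Lemma 1.** Let $A$ have at most $t\ge1$ non-zero entries in each row and column, let $\rho_{\max}(A,k)\le b$, and put $G=A^TA$. Let $q$ be a real polynomial of degree at most $d$, and suppose $t^{2d}\|v\|_0\le k$. Then $\|q(G)v\|_0\le t^{2d}\|v\|_0$, and there is a positive measure $\mu$ on $[0,b]$ of mass $\|v\|^2$ such that
$$\|q(G)v\|^2=\int q(\lambda)^2\,d\mu,\qquad \|Aq(G)v\|^2=\int\lambda\, q(\lambda)^2\,d\mu .$$

**Proof:** Call two columns adjacent if some row is non-zero in both. Let $T$ be the set of columns within $d$ steps of the support of $v$. Then $|T|\le t^{2d}\|v\|_0\le k$, so the principal submatrix $G_T$ has its spectrum in $[0,b]$. For $j\le d$, the vector $G^jv$ is supported on $T$ and equals $G_T^jv$. Take $\mu$ to be the spectral measure of $G_T$ at $v$. ∎

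### B. Proof of Theorem 1

Put $a=\rho_{\min}(\Phi,k)$, $b=Ra$ and $t=24Rs/\gamma$. No column of $\Phi$ is zero, so $s\ge1$. Let $d\ge0$ be an integer with
$$t^{4d+1}\le k, \tag{1}$$
and put $D=2d+1$. We will show that
$$D\le E:=\sqrt{2R}\,\log(5/\sqrt\gamma). \tag{2}$$
This suffices. The least odd $D>E$ satisfies $D\le E+2$ and must violate (1). Hence $k<t^{2D-1}\le t^{2E+3}$, as claimed.

**Step 1: Dense columns and rows.** Delete the columns with more than $t$ non-zero entries. There are at most $sn/t\le\gamma n/2$ of them. In the remaining matrix, let $A$ consist of the rows with at most $t$ non-zero entries, and let $H$ consist of the other rows. Then
$$\dim\ker A\ge\gamma n/2,$$
and every $k$-sparse $x$ on the remaining columns satisfies
$$a\|x\|^2\le\|Ax\|^2+\|Hx\|^2\le b\|x\|^2. \tag{3}$$

**Step 2: The polynomial.** Let $u$ be the polynomial of degree $d$ with $u(\sin^2\phi)=\sin(D\phi)/\sin\phi$. On $[0,1]$ we have $|u(y)|\le D$ and $y\,u(y)^2\le1$. Moreover,
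$$u(-\sinh^2\phi)=\frac{\sinh (D\phi)}{\sinh\phi}=\sum_{j=-d}^d\cosh(2j\phi),$$
which is at least $D$ and is non-decreasing for $\phi\ge0$.

Define $\alpha>0$ by $\sinh^2\alpha=1/(2R-1)$, and set
$$q(\lambda)=u\!\left(\frac{\lambda-a/2}{b-a/2}\right)\Big/\,u(-\sinh^2\alpha).$$
Since $(b-a/2)\sinh^2\alpha=a/2$, we have $q(0)=1$, and for $0\le\lambda\le b$,
$$|q(\lambda)|\le1,\qquad \left(\lambda-\frac a2\right)q(\lambda)^2\le\frac{a}{2\sinh^2(D\alpha)}.$$

Put $Q=q(A^TA)$. It acts as the identity on $\ker A$, so
$$\|Q\|_F^2\ge\gamma n/2. \tag{4}$$
By Lemma 1, each column of $Q$ is $t^{2d}$-sparse and has norm at most $1$. Summing the identities of that Lemma over the coordinate vectors also gives
$$\|AQ\|_F^2\le\frac a2\|Q\|_F^2+\frac{an}{2\sinh^2(D\alpha)}. \tag{5}$$

**Step 3: The dense rows contribute little.** Each column of $Q$ has $\ell_1$ norm at most $t^d$. Since $Q$ is symmetric, $\|Q\|\le t^d$. By (3), any $k$ entries of a row $h$ of $H$ have squared sum at most $b$. Thus $\|h\|^2\le b\lceil\|h\|_0/k\rceil$.

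There are at most $sn/t$ rows in $H$. Each one with $\|h\|_0\le k/t^{2d}$ satisfies $\|Qh\|^2\le\|h\|^2\le b$, by Lemma 1.

The other rows number at most $snt^{2d}/k$, so their squared norms sum to at most $2bsnt^{2d}/k$. Their contribution to $\|HQ\|_F^2$ is therefore at most $2bsnt^{4d}/k\le2bsn/t$, by (1). Altogether,
$$\|HQ\|_F^2\le 3bsn/t=a\gamma n/8. \tag{6}$$

**Step 4: Conclusion.** Apply the lower bound in (3) to each column of $Q$ and sum. With (4), (5) and (6), this gives
$$\frac\gamma2\le\frac{\|Q\|_F^2}{n}\le\frac1{\sinh^2(D\alpha)}+\frac\gamma4 .$$
Hence $e^{D\alpha}\le2\sinh(D\alpha)+1\le5/\sqrt\gamma$. Since $\alpha\ge\tanh\alpha=(2R)^{-1/2}$, we obtain (2). ∎

### C. Bound when the Singular Values of $\Phi$ are Known

As with the structural bound of [3], information about the complete matrix gives a stronger converse.

**Theorem 5.** Let $\Phi\in\mathbb R^{m\times n}$ have at most $t$ non-zero entries in each row and column, and singular values $S_1\ge\dots\ge S_m>0$. If $d\ge1$ is an integer with $t^{2d}\le k$, then
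$$R(\Phi,k)\ge\frac\gamma4\exp\left(4d\,\frac{S_m}{S_1}\right).$$

**Proof:** A rescaled Chebyshev polynomial $q$ of degree $d$ satisfies $q(0)=1$ and
$$|q|\le2\left(\frac{S_1-S_m}{S_1+S_m}\right)^d\le2e^{-2dS_m/S_1}\quad\text{on }[S_m^2,S_1^2].$$
The columns of $Q=q(\Phi^T\Phi)$ are $k$-sparse, and $\|Q\|_F^2\ge\gamma n$. Therefore
$$\gamma n\rho_{\min}\le\|\Phi Q\|_F^2\le4e^{-4dS_m/S_1}\|\Phi\|_F^2\le4e^{-4dS_m/S_1}\,n\rho_{\max}. \qquad∎$$

For bounded $S_1/S_m$, this lower bound is exponential in $\log k/\log t$, which is the form of the upper bound in Theorem 2.

### D. Near Sharpness of the Locality Bound

If $\gamma$ may be small, the exponent in Theorem 1 is optimal up to a logarithmic factor. The example encodes the stages of a fast Hadamard transform.

**Proposition 1.** Let $w\ge2$ be a power of two, let $h\ge2$ be an integer, and put $N=w^h$. There is a matrix with $n=2hN$ columns, $\gamma=1/(2h)$, and at most $w+1$ non-zero entries per column, such that $R(\Phi,k)\le8h^2$ for $k\le\sqrt N/2$.

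**Proof:** Identify $\mathbb R^N$ with $(\mathbb R^w)^{\otimes h}$. Let $B_j$ apply an orthogonal Hadamard matrix to factor $j \bmod h$. For $x=(x_0,\dots,x_{2h-1})$, define
$$\Phi x=(x_j-B_jx_{j-1})_{1\le j<2h}.$$
Clearly $\|\Phi x\|^2\le4\|x\|^2$. With $y_j=(B_j\cdots B_1)^{-1}x_j$, we have $\|\Phi x\|^2=\sum_j\|y_j-y_{j-1}\|^2$.

A product of $h$ consecutive $B_j$ has all entries $\pm N^{-1/2}$. For $k$-sparse $x$, it follows that
$$|\langle y_j,y_{j+h}\rangle|\le N^{-1/2}\|x_j\|_1\|x_{j+h}\|_1\le\tfrac12\|y_j\|\|y_{j+h}\|.$$
Consequently,
$$\|y_j\|^2+\|y_{j+h}\|^2\le2\|y_j-y_{j+h}\|^2\le2h\|\Phi x\|^2 .$$
Summing over $0\le j<h$ gives $\|x\|^2\le2h^2\|\Phi x\|^2$. ∎

Take $R=8h^2$ and let $w\to\infty$. These matrices have $s=k^{O(1/\sqrt R)}$, while Theorem 1 requires $s\ge k^{\Omega(1/(\sqrt R\log R))}$ at the same $\gamma$.

## IV. Expander Bound for the RIP Ratio

We use two known facts.

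* For all integers $s\ge3$ and $N\ge1$, there is an $s$-regular bipartite multigraph with $N$ vertices on each side whose non-trivial adjacency eigenvalues have modulus at most $2\sqrt{s-1}$ [13].
* Given $\beta$, there are $\eta\in(0,1)$ and $M\ge1$ such that, for all large $s$, some $\lfloor\beta s/4\rfloor\times s$ matrix $H$ satisfies $\|H\|\le M$ and $\|Hv\|\ge\|v\|$ for every $\eta s$-sparse $v$. A scaled Gaussian matrix works [2], [14].

**Proof of Theorem 2:** Take such a graph with $N=\lceil n/s\rceil$, and index the columns by its edges. At each vertex, apply $H$ to the coordinates on the $s$ incident edges. Keep any $n$ columns.

The resulting $\Phi$ has at most $\beta Ns/2\le\beta n$ rows, and we pad it with zero rows. It has at most $s$ non-zero entries per column, and $\|\Phi\|\le\sqrt2M$.

Let $\|x\|_0\le\eta^2n/4$. Let $V_0$ be the set of all vertices, and let $V_1$ consist of those meeting more than $\eta s$ edges of the support of $x$. Then $|V_1|\le\eta N/2$. For $j\ge1$, let $V_{j+1}$ consist of the vertices of $V_j$ with more than $\eta s$ edges into $V_j$.

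Fix $j\ge1$ and apply the adjacency matrix to the indicator of $V_j$. The two trivial eigenvectors contribute at most $s|V_j|/N\le\eta s/2$ at each vertex. The remainder has squared norm at most $4s|V_j|$. For large $s$, therefore,
$$|V_{j+1}|\le\frac{16}{\eta^2s}|V_j|\le s^{-1/2}|V_j| .$$
So $V_J$ is empty for some $J\le4\log n/\log s$.

Let $x^{(j)}$ be the restriction of $x$ to the edges with both ends in $V_j$. At each vertex of $V_j\setminus V_{j+1}$, the vector $x^{(j)}$ has at most $\eta s$ non-zero coordinates. These vertices cover the support of $x^{(j)}-x^{(j+1)}$. The lower bound for $H$ thus gives
$$\|x^{(j)}-x^{(j+1)}\|\le\|\Phi x^{(j)}\|\le\|\Phi x\|+\sqrt2M\|x-x^{(j)}\| .$$
Since $x^{(0)}=x$ and $x^{(J)}=0$, induction yields $\|x\|\le(1+\sqrt2M)^J\|\Phi x\|$. Hence $R(\Phi,k)\le2M^2(1+\sqrt2M)^{2J}$ for $k\le\eta^2n/4$. ∎

## V. Exact Penalty for Sparse Matrices

Let $\Phi$ have finite RIP ratio, and let $U$ be obtained by normalizing its columns. If $\omega$ is the least squared column norm of $\Phi$, then $\rho_{\max}(U,k)\le\rho_{\max}(\Phi,k)/\omega$ and $\rho_{\min}(\Phi,k)\le\omega$. Hence
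$$R(\Phi,k)\ge\rho_{\max}(U,k). \tag{7}$$
The *energy* of a set of entries is the sum of their squares. The total energy of $U$ is $n$.

### A. A Bound from Single Rows

We begin with a finite inequality in the spirit of [4]. It already gives the converse in Theorem 3 when $r=1$.

**Proposition 2.** If $\Phi$ has at most $sn$ non-zero entries and $k\ge2$, then
$$R(\Phi,k)\ge1+\frac{(n-m)(k-1)}{m(k-1)+ns}.$$

**Proof:** Put $\delta=\rho_{\max}(U,k)-1\ge0$. Consider a row $h$ of $U$ with $t$ non-zero entries and energy $g$. Then $\|Uh\|^2\ge g^2$.

If $t\le k$, testing on $h$ gives $g-1\le\delta$. If $t>k$, restrict $h$ to a uniformly random set of $k$ of its non-zero entries, obtaining $x$. Then
$$\delta\,\frac kt\,g\ge\mathbb E\left(\|Ux\|^2-\|x\|^2\right)=\frac{k(k-1)}{t(t-1)}\left(\|Uh\|^2-g\right).$$
In both cases $g-1\le\delta\,(1+t/(k-1))$. Sum over the rows and use (7). ∎

For the rest of this Section we assume the hypotheses of Theorem 3, and put $L=\log(n/k)$ and $\Lambda=\log(1/p)$. Inequalities are understood to hold far enough along the sequence. We record that
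$$s\to\infty,\qquad r=o(s),\qquad r\Lambda\le L,\qquad kL\le(2\tau+o(1))s\Lambda,\qquad m=o(n). \tag{8}$$
For $r=1$, the last assertion follows from $np/k\to\infty$. For $r\ge2$, it follows from $n/m\ge(k/s)p^{1-r}$.

### B. Proof of the Converse in Theorem 3

**Lemma 2.** Suppose that $N$ columns of $U$ each have at least $t$ entries of square at least $h$. Let $1\le j\le t$ be an integer, and put $N'=N\,(t/(2em))^j$. If $N'\ge k\ge2$, then
$$\rho_{\max}(U,k)\ge\max\left\{kjh,\ 1+(k-1)\left(jh-\frac1{N'-1}\right)\right\}.$$

**Proof:** We may round $t$ up. Choose $j$ distinct rows, and a sign for each, uniformly at random. Each of the $N$ columns has entries of square at least $h$, with the chosen signs, in all these rows with probability at least
$$2^{-j}\binom tj\Big/\binom mj\ge\left(\frac t{2em}\right)^j.$$
So some choice works for a set of $N''\ge N'$ columns. Giving coefficient $k^{-1/2}$ to any $k$ of them proves the first bound.

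The mean of these $N''$ columns has squared norm at least $jh$. The average inner product of two distinct ones is therefore at least $(N''jh-1)/(N''-1)\ge jh-1/(N'-1)$. Choosing the $k$ columns at random proves the second bound. ∎

By (7), we may assume $\rho_{\max}(U,k)\le b:=1+\tau$. Fix $\eta\in(0,1/3)$.

**Step 1: Large entries carry little energy.** Any $k$ entries of a row have energy at most $b$. Hence the entries of square greater than $b/k$ have total energy at most $mb=o(n)$.

Among the other entries, let level $l$ consist of those with square in $(2^l/s,\,2^{l+1}/s]$. A non-empty level has $2^l<bs/k=O(r)$ and $2^l<s\le m$. We claim that there is a constant $l_0$ such that each level $l\ge l_0$ has energy less than $2n/l^2$. If $r$ is constant, these levels are empty for large $l_0$.

Suppose that $r\to\infty$ and that the claim fails at level $l$. Then at least $n/l^2$ columns have energy at least $l^{-2}$ in this level. Each of them has at least $t=s/(l^22^{l+1})$ entries in the level.

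We apply Lemma 2 with $h=2^l/s$ and $j=\lfloor2bs/(k2^l)\rfloor$. Here $j\le t$ because $4bl^2\le k$, and $j\le3br/(\tau2^l)$. For large $l_0$,
$$\log(n/N')\le2\log l+j(\Lambda+3l)\le r\Lambda\le L .$$
Thus $N'\ge k$, and the Lemma gives $\rho_{\max}(U,k)\ge kjh>b$. This contradiction proves the claim.

Increase $l_0$ so that $\sum_{l\ge l_0}2/l^2\le\eta$, and put $T=2^{l_0}$. The entries of square greater than $T/s$ then have energy at most $2\eta n$.

**Step 2: Many columns share rows.** The entries of square less than $h=(1-3\eta)/s$ have energy at most $(1-3\eta)n$. So those with square in $[h,T/s]$ have energy at least $\eta n$, and they number at least $\eta sn/T$. With $c=\eta/(2T)$, at least $cn$ columns each contain at least $cs$ of them.

Apply Lemma 2 with $j=r$ if $r$ is constant, and with $j=\lfloor(1-\eta)r\rfloor$ otherwise. In both cases,
$$\frac{N'}k=\frac{cn}k\left(\frac{cp}{2e}\right)^j\to\infty .$$
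Therefore $\rho_{\max}(U,k)\ge1+(1-\eta)(1-3\eta)\tau-o(1)$. Letting $\eta\to0$ proves the converse. ∎

### C. Proof of Achievability in Theorem 3

Let $\Xi$ be an $m\times2n$ matrix with independent entries. Each entry is a uniform sign with probability $p'=p(1-s^{-1/3})$, and is zero otherwise.

By Chebyshev's inequality, each column has between $s-2s^{2/3}$ and $s$ non-zero entries with probability $1-o(1)$. With high probability at least $n$ columns do. Let $\Phi$ consist of $n$ such columns, divided by $\sqrt s$. Its squared column norms are uniformly $1-o(1)$.

All union bounds below range over the $2n$ columns of $\Xi$. For a vector $x$, write $z=\langle\xi,x\rangle$, where $\xi$ is distributed as a row of $\Xi$, and write $z_i=(\Xi x)_i$.

**Step 1: A coarse bound.** Let $W$ be the off-diagonal part of $\Xi^T\Xi/s$. We claim that for each fixed $\zeta\in(0,1]$, with high probability,
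$$\|W_S\|\le C\tau\zeta\quad\text{for all }|S|\le\lceil\zeta k\rceil, \tag{9}$$
where $W_S$ is the principal submatrix and $C$ is absolute.

An entry of $\Xi$ has moment generating function
$$1+p'(\cosh v-1)\le e^{2v^2/\Lambda}.$$
For $|v|\le\Lambda/2$, this follows from $p(\cosh v-1)\le\sqrt p\,v^2$. For larger $|v|$, it follows from $|v|\le2v^2/\Lambda$.

Hence, for unit $x$ and $y\ge1$, we have $\mathbb E|z|^y\le(Cy/\Lambda)^{y/2}$. By Hölder's inequality, for $j\ge1$,
$$\mathbb Ez^{2j}\le(\mathbb Ez^2)^{2/3}(\mathbb Ez^{6j-4})^{1/3}\le(p\Lambda)^{2/3}(Cj/\Lambda)^j .$$

Put $Y=\sum_{j\ne l}\xi_j\xi_lx_jx_l$, and let $z'$ be an independent copy of $z$. The decoupling inequality [14, Section 6.1] states that $\mathbb EF(Y)\le\mathbb EF(4zz')$ for convex $F$. For $\theta=c\Lambda$ with $c$ a small absolute constant, it gives
$$\mathbb Ee^{\pm\theta Y}\le1+\sum_{j\ge1}\frac{(4\theta)^{2j}(\mathbb Ez^{2j})^2}{(2j)!}\le1+(p\Lambda)^{4/3}.$$

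The rows are independent, so for fixed $v>0$,
$$\mathbb P(|x^TWx|>v)\le2e^{-(cv-o(1))s\Lambda}.$$
Take a $1/4$-net of the unit sphere on every support of size $\lceil\zeta k\rceil$. By (8), the nets have at most $e^{3\zeta\tau s\Lambda}$ points in total. Taking $v=4\zeta\tau/c$ proves (9). In particular, $\rho_{\max}(\Phi,k)\le b_0:=1+C\tau$.

**Step 2: Truncated measurements of spread vectors.** Fix an integer $K\ge2$ and $\varepsilon\in(0,1)$. Let $\mathcal F$ be the set of $k$-sparse vectors with $\|x\|\le1$ and $\|x\|_\infty\le h:=K/\sqrt k$. Set
$$M=5\tau/\varepsilon,\qquad \theta=M\Lambda,\qquad \eta=(9MK)^{-2},\qquad f(z)=\min\{z^2,\eta k\}.$$
For $x\in\mathcal F$, Bennett's inequality [14] gives
$$\mathbb P(|z|\ge v)\le2e^{-\psi(v)},\qquad \psi(v)=\frac v{2h}\log\left(1+\frac{vh}p\right).$$

The function $\psi(v)/v^2$ is decreasing. At $v=\sqrt{\eta k}$ it equals $(9/2-o(1))\theta$. Thus $\psi(v)\ge4\theta v^2$ for $v\le\sqrt{\eta k}$.

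Next, put $w=\theta^{-1/2}/h$, which tends to infinity because $\Lambda=o(k)$. Then
$$\psi(\theta^{-1/2})=\frac w2\log\left(1+\frac1{w\theta p}\right).$$
The right side increases with $w$, and at $w=10$ it equals $(5-o(1))\Lambda$. Thus $\psi(v)\ge4\Lambda$ for $v\ge\theta^{-1/2}$. Averaging the two bounds on $\psi$, we obtain
$$\mathbb P(\theta f(z)\ge y)\le2p^2e^{-2y}\qquad(y\ge1).$$

The event $\theta f(z)\ge1$ therefore contributes $O(p^2)$ to $\mathbb Ee^{\theta f(z)}$. We have $e^y\le1+y+y^2$ for $y\le1$, and
$$\mathbb Ez^4\le3p^2+ph^2,\qquad 0\le\mathbb Ez^2-\mathbb Ef(z)\le\frac{\mathbb Ez^4}{\eta k}.$$
It follows, uniformly on $\mathcal F$, that
$$\mathbb Ee^{\pm\theta f(z)}\le1\pm\theta\,\mathbb Ef(z)+\theta^2\mathbb Ez^4+O(p^2)=1\pm\theta p\|x\|^2+o(\theta p).$$

Define $\mathcal N(x)^2=s^{-1}\sum_if(z_i)$. Then
$$\mathbb P\left(\left|\mathcal N(x)^2-\|x\|^2\right|>\varepsilon\right)\le2e^{-(5\tau-o(1))s\Lambda}.$$
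Take an $\varepsilon$-net of $\mathcal F$ on each support of size $k$. These nets have at most $e^{3\tau s\Lambda}$ points in total. For $x,x'$ on a common support among the columns of $\Phi$,
$$|\mathcal N(x)-\mathcal N(x')|\le\|\Phi(x-x')\|\le\sqrt{b_0}\,\|x-x'\|.$$
So, with high probability, every $x\in\mathcal F$ supported on the columns of $\Phi$ satisfies
$$\left|\mathcal N(x)^2-\|x\|^2\right|\le(2b_0+3)\varepsilon. \tag{10}$$

**Step 3: The large measurements.** For such an $x$, at most $t_0=\lceil b_0s/(\eta k)\rceil=O(r)$ rows have $z_i^2>\eta k$. We claim that, with high probability, every $t_0\times k$ submatrix of $\Xi$ has at most $(1+\varepsilon)rk$ non-zero entries.

*Case 1: $r\to\infty$.* By the binomial tail bound, a given submatrix violates the claim with probability at most $(O(p))^{(1+\varepsilon)rk}$. The number of submatrices is at most
$$m^{t_0}\binom{2n}k\le e^{(1+o(1))rk\Lambda}.$$
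A union bound proves the claim.

*Case 2: $r$ is constant.* Now $t_0$ is bounded. Fix $t_0$ rows. The number of columns with more than $r$ non-zero entries in these rows is binomial, with mean $O(np^{r+1})=o(k)$. It exceeds $\varepsilon k/t_0$ with probability at most $e^{-k}$. There are only $e^{o(k)}$ choices of rows. So, with high probability, every submatrix has at most $rk+\varepsilon k$ non-zero entries.

Bounding the spectral norm of these submatrices by their Frobenius norm gives
$$0\le\|\Phi x\|^2-\mathcal N(x)^2\le(1+\varepsilon)\,rk/s. \tag{11}$$

**Step 4: General sparse vectors.** Write a $k$-sparse unit vector as $x=x'+x''$, where $x'$ holds the coordinates of modulus greater than $K/\sqrt k$. Then $\|x'\|_0\le k/K^2$ and $x''\in\mathcal F$.

Split $x''$ into at most $K^2$ disjointly supported pieces, each with at most $\lceil k/K^2\rceil$ coordinates. The norms of the pieces sum to at most $K$. By (9) with $\zeta=3/K^2$,
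$$|x'^TWx'|+2|x'^TWx''|=O(\tau/K).$$
Hence $\|\Phi x\|^2=\|x'\|^2+\|\Phi x''\|^2+O(\tau/K)+o(1)$.

Now apply (10) and (11) to $x''$. Since $K$ and $\varepsilon$ are arbitrary, we conclude that $\rho_{\min}(\Phi,k)\ge1-o(1)$ and $\rho_{\max}(\Phi,k)\le1+\tau+o(1)$ in probability. This completes the proof of Theorem 3. ∎

## VI. Relevance of Locality to the Null Space

A poor RIP ratio does not by itself prevent recovery from exact measurements, since rescaling the rows changes the ratio but not the null space. To treat all decoders, we need an exact null vector that is close to a sparse vector.

The additional ingredient is the Cauchy–Binet formula, which appears in [3] as the Generalized Pythagorean Theorem. For a matrix $A$ of rank $j$, the product of the non-zero eigenvalues of $A^TA$ is the sum of the squared $j\times j$ minors of $A$. If $A$ is an integer matrix, this product is at least $1$.

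**Proof of Theorem 4:** Put $\ell=\log\log n$ and $t=s\ell$. Every non-zero subspace has distortion at least $1$, so we may assume $\log t\le\gamma\ell/81$. For large $n$ we have $\log t\ge1$, and thus $\gamma\ell\ge81$.

Delete the columns of $\ell_1$ norm greater than $t$. There are at most $n/\ell\le\gamma n/2$ of them. Let $P$ be the orthogonal projection onto the null space of the remaining matrix, so that $\|P\|_F^2\ge\gamma n/2$.

Let $A$ consist of the rows of that matrix with $\ell_1$ norm at most $t$. At most $n/\ell$ rows are omitted, so the range of $P$ has codimension at most $n/\ell$ in $\ker A$. All rows and columns of $A$ have $\ell_1$ norm at most $t$, and hence $\|A\|\le t$.

Suppose that $A^TA$ has $N$ eigenvalues in $(0,e^{-\ell/2})$. By Cauchy–Binet, $e^{-N\ell/2}t^{2n}\ge1$, and so
$$N\le\frac{4n\log t}\ell .$$

Let $d=\lceil e^{\ell/2}\rceil$. With $u$ as in Section III-B, put $q(\lambda)=u(\lambda/t^2)/(2d+1)$. Then $q(0)=1$ and $|q|\le1$ on $[0,t^2]$. For $e^{-\ell/2}\le\lambda\le t^2$,
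$$q(\lambda)^2\le\frac{t^2}{\lambda d^2}\le t^2e^{-\ell/2}\le e^{-\ell/4}\le\frac4\ell .$$

Put $Q=q(A^TA)$. Adding the contributions of $\ker A$, the small positive eigenvalues and the remaining eigenvalues gives
$$\|Q-P\|_F^2\le\frac n\ell+\frac{4n\log t}\ell+\frac{4n}\ell\le\varepsilon\|P\|_F^2,\qquad \varepsilon=\frac{18\log t}{\gamma\ell}.$$
Thus some non-zero column $x=Pe_i$ satisfies $\|x-Qe_i\|^2\le\varepsilon\|x\|^2$.

For large $n$, the support of $Qe_i$ has size at most $t^{2d}\le e^{\ell d}\le\sqrt n$. Applying Cauchy–Schwarz on and off this support gives
$$\|x\|_1\le\left(n^{1/4}+\sqrt{\varepsilon n}\right)\|x\|\le2\sqrt{\varepsilon n}\,\|x\| .$$
Extended by zeros, $x$ lies in $\ker\Phi$. Since $2\sqrt{18}<9$, the Theorem follows. ∎

**Remark 1.** Extending Theorem 4 to real matrices with $O(n)$ non-zero entries would prove lower bounds for unrestricted linear circuits. Suppose that a circuit with $O(N)$ gates computes an $N\times N$ matrix $V$. Write one equation for each gate, and rescale the internal wires towards zero. The null space of this sparse system approaches $\{(x,Vx,0)\}$. The extension would thus exclude linear-size circuits for every $V$ whose graph has bounded distortion.

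## VII. Conclusions

We have established the following limits for sparse CS matrices.

1. With $m/n$ bounded away from $1$, a bounded RIP ratio of order $k$ requires polynomially many non-zero entries per column, as a function of $k$.
2. With $m/n$ fixed and $k/n$ a small constant, any positive power of $n$ suffices, at the cost of a larger constant ratio.
3. Under the hypotheses of Theorem 3, the optimal ratio is $1+\frac ks\left\lfloor\frac{\log(n/k)}{\log(m/s)}\right\rfloor+o(1)$.
4. Integer matrices of total weight $O(n)$, with $m/n$ bounded away from $1$, have null spaces of unbounded distortion.

Several questions remain. For fixed $m/n$, we have located the optimal sparsity exponent only between $c/\sqrt R$ and $C/\log R$. By Theorem 5, matrices with sparse rows and columns can beat the order of the upper bound only if their ordinary condition numbers are large. We have also not determined the exact penalty at the jumps of the staircase, or when $m$ is comparable to $k\log(n/k)$. Finally, the distortion in Theorem 4 grows far more slowly than the polynomial distortion of random sparse matrices [8], and the true rate is open.
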